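# The Best Choice of Servers for Replicated Tasks: Exact Capacity for Log-Concave Service, and Pools in Place of Timers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $(n,r,1)$ partial fork-join system, each job is copied to $r$ of $n$ first-come first-serve queues and leaves when one copy finishes. We ask how much can be gained by the choice of the $r$ servers alone. Arrivals are Poisson, and task service times $X$ are i.i.d. with finite third moment. When the tail of $X$ is log-concave, the largest service capacity over all policies is exactly $(n-r)/\mathbb E[X]+1/\mathbb E[X_{1:r}]$, where $X_{1:r}$ is the minimum of $r$ service times. Compulsory replication therefore costs at most $r-1$ servers, however large the system is. When the tail is log-convex, the same expression is the infimum of the capacity over a natural class of state-independent symmetric policies. For a general distribution, fixed $r$ and $n\to\infty$, we find the optimal capacity per server and the optimal latency at every load below it. They match what one job can achieve with exact timers and no queueing. The policies that attain them use no timers. They send one task to the least-loaded server in each of $r$ pools of unequal size.

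## I. Introduction

### A. Motivation

Replication protects a job against a slow server, but copies that run side by side may waste server time. The waste depends on when the copies start. In a queueing system the start times are set by the backlogs of the chosen servers, so the choice of servers is itself a way to control redundancy.

Joshi, Soljanin and Wornell [1] made this observation for the $(n,r,1)$ system. They identified one extreme policy: keeping the servers in fixed groups of $r$, so that all copies start together. It has the highest computing cost for log-concave service times and the lowest for log-convex ones. We ask what lies at the other extreme. More generally, how much of the benefit of freely timed copies can be obtained by choosing servers?

### B. Previous Work

***Capacity of a Given Policy:*** Most results concern servers chosen uniformly at random. They include the exponential case [3], scaled Bernoulli service [4], a general lower bound [5] and many-server limits [6]. See [7] for a survey.

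***Choice of Servers:*** Behrouzi-Far and Soljanin [8] compare random, round-robin and block-design assignments. The closest work to our capacity result is by Raaijmakers and Borst [9]. They show that, under static assignment with known job types, $r=1$ is best for new-better-than-used service. They use the fact that the oldest job occupies all its servers, which for constant $X$ already gives the upper bound $(n-r+1)/X$. Their Remark 1 has a three-server example in which a shared server absorbs the useless copies. We have not found the optimal capacity for a given $1<r<n$ and general log-concave service in the literature.

***Delayed Replicas:*** Launching a copy when a timer expires is known as hedging [10]. Its latency-cost trade-off without queueing is studied in [11], [12], and a two-server queue with deferred copies in [13]. Joshi and Kaushal [14] bound the capacity from above by minimizing the cost over start times.

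Zubeldia [15] finds the optimal many-server latency for shifted exponential slowdowns. His dispatcher chooses how many replicas to create and when. For more general slowdowns he restricts attention to replicas that start together. His model also covers random job sizes and coding, which ours does not. We borrow his device of splitting the system into subsystems with a few spare servers each.

### C. Our Contributions

Write $m_k=\mathbb E[X_{1:k}]$ and

$$\lambda_{\rm grp}=\frac{n}{r\,m_r},\qquad \lambda_{\rm hub}=\frac{n-r}{m_1}+\frac1{m_r}.$$

We first prove an inequality on relative start times (Theorem 1). For log-concave service, it implies that a staggered start is never better than starting a random number of copies together.

This gives the exact optimal capacity $\lambda_{\rm hub}$ for log-concave service and all $2\le r\le n$ (Theorem 2). A static policy attains it, and knowledge of the workloads cannot improve on it. It also gives the range of capacities of the *transitive* policies of Definition 2, which include the group-based and uniform random policies (Theorem 3).

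For a general distribution, we show that large pools of servers can replace any fixed timers (Theorem 4). This determines the optimal capacity and latency as $n\to\infty$ with $r$ fixed, with no restriction to simultaneous starts (Theorem 5).

**Table I.** Summary of results. The entries $\lambda_{\rm grp}$ rest on the cost bounds of [1]. The quantities $c^*$ and $T^*$ are defined in Section V-B.

| Service time | Best capacity | Infimum of capacity over transitive policies | Best latency as $n\to\infty$, for fixed $r$ and $n/\lambda=b>c^*$ |
|---|---|---|---|
| Log-concave | $\lambda_{\rm hub}$ | $\lambda_{\rm grp}$ if $r\mid n$ | $\min\{\sum p_km_k:\sum p_kkm_k\le b\}$ |
| Log-convex | $\lambda_{\rm grp}$ if $r\mid n$ | $\lambda_{\rm hub}$ | $m_r$ |
| General | $n/c^*-O(\sqrt{n\log n})$ for fixed $r$ | not determined | $T^*(b)$ |

## II. Problem Formulation

### A. System Model

Let $2\le r\le n$. The system starts empty, and jobs arrive at the points $A_1<A_2<\cdots$ of a Poisson process of rate $\lambda$. Job $k$ places one task in the first-come first-serve queue of each server in a set $R_k$ of size $r$. The first completion cancels its other tasks.

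The service times $X_{k,v}$ are i.i.d. copies of $X>0$. **We assume throughout that $\mathbb E[X^3]<\infty$.** Let $\bar F(x)=\Pr(X>x)$. As in [1], we call $X$ log-concave (log-convex) if $\log\bar F$ is concave (convex) on $[0,\infty)$. The moment assumption is automatic in the log-concave case.

Let $W_v(k)$ be the first time, from $A_k$ on, at which server $v$ holds no task of jobs $1,\dots,k$, with $W(0)=0$. Server $v$ becomes available to job $k$ at time $B_v=\max(W_v(k-1),A_k)$. The job ends at time $D_k$, where

$$D_k=\min_{v\in R_k}(B_v+X_{k,v}),\qquad W_v(k)=\begin{cases}\max(B_v,D_k),&v\in R_k,\\ B_v,&v\notin R_k.\end{cases}\tag{1}$$

We write $M_k=\max_vW_v(k)$.

### B. Policies

**Definition 1 (Policy).** A policy chooses $R_k$ using $A_1,\dots,A_k$, the sets and service times of earlier jobs, and independent randomness. It may depend on $\lambda$ and $\bar F$. It does not see the service times of job $k$.

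In particular, a policy may use the work left at every server.

**Definition 2 (Block and transitive policies).** A block policy draws the sets for successive blocks of $K$ jobs in an i.i.d. fashion, independently of arrivals and service times. It is transitive if the law of a block is invariant under a group of permutations that can take any server to any other.

A transitive policy sends tasks to all servers at the same rate, so it is symmetric in the sense of [1]. The group-based and uniform random policies are transitive with $K=1$.

### C. Latency, Cost and Capacity

Job $k$ has latency $T_k=D_k-A_k$ and computing cost $C_k=\sum_{v\in R_k}(D_k-B_v)^+$. Since a policy need not be stationary, we set

$$\mathbb E[T]=\limsup_{k\to\infty}\frac1k\sum_{j\le k}\mathbb E[T_j],$$

and define $\mathbb E[C]$ in the same way.

**Definition 3 (Service capacity).** The capacity of a policy is the supremum of the rates $\lambda$ at which $\mathbb E[T]<\infty$. Its supremum over all policies is $\lambda^*(n,r)$.

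## III. Preliminary Concepts

### A. Using $M_k$ to Find the Capacity

The recursion (1) has three elementary properties.

- **(P1)** For fixed sets and service times, $W(k)$ is non-decreasing in the initial vector and in the arrival times. Adding a constant to all of these adds it to $W(k)$.
- **(P2)** For $v\in R_k$, we have $W_v(k)\le B_v+X_{k,v}$ and $M_k\le\max(M_{k-1},A_k)+X_{k,v}$.
- **(P3)** The $r$ largest entries of $B$ are equal, and so are those of $W(k)$.

Property (P3) is from [4]. It holds because a job either leaves the maximal entries unchanged or creates $r$ new ones.

We also use Kingman's bound [16]. If the $\zeta_l$ are i.i.d. with mean $-a<0$, then

$$\mathbb E\Big[\sup_{j\ge0}\sum_{l=1}^j\zeta_l\Big]\le\frac{\operatorname{Var}\zeta_1}{2a}.\tag{2}$$

**Lemma 1.** *If $\mathbb E[T]<\infty$, then $\mathbb E[M_k]/k\to1/\lambda$ and $\mathbb E[C]\le n/\lambda$.*

*Proof.* Let $X^*$ be the largest task service time among the first $k$ jobs. Then $\mathbb E[X^*]\le(rk\,\mathbb E[X^2])^{1/2}$. Let $x_1<\dots<x_p$ be the distinct positive values of $M_j-A_k$ for $j\le k$, and put $x_0=0$.

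Each $x_i$ with $i\ge1$ equals $D_j-A_k\le T_j$ for a different job $j$. By (P2), $x_i-x_{i-1}\le X^*$. Hence

$$(M_k-A_k)^2=\sum_{i=1}^p(x_i^2-x_{i-1}^2)\le2X^*\sum_{j\le k}T_j.$$

The Cauchy–Schwarz inequality gives $0\le\mathbb E[M_k-A_k]=O(k^{3/4})$, which proves the first statement. The second follows from $\sum_{j\le k}C_j\le nM_k$. ∎

For a block policy, let $\hat W(k)$ and $\hat M_k$ refer to the *saturated* system, in which all arrival times are $0$. By (P1), $M_k\ge\hat M_k$. The next lemma is a form of the saturation rule of Baccelli and Foss [17].

**Lemma 2.** *A block policy has capacity at least $k/\mathbb E[\hat M_k]$ for every positive multiple $k$ of $K$.*

*Proof.* Divide the jobs into batches of $k$. Let $Y_q$ be the time needed to finish batch $q$ if all its jobs arrive together at an empty system. The $Y_q$ are i.i.d. copies of $\hat M_k$, have finite variance, and are independent of the arrivals. By (P1),

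$$M_{qk}\le\max(M_{(q-1)k},A_{qk})+Y_q.$$

Thus $M_{qk}-A_{qk}$ is at most a response time in a $GI/GI/1$ queue. If $\lambda<k/\mathbb E[\hat M_k]$, its mean is bounded in $q$ by (2). Every job in batch $q$ has latency at most $M_{qk}-A_{(q-1)k}$, where $A_0=0$. So $\mathbb E[T]<\infty$. ∎

### B. Relative Task Start Times

A *pattern* is a vector $t$ with $0=t_1\le\dots\le t_r<\infty$. A job whose tasks start at these times ends at $S=\min_i(t_i+X_i)$. Define

$$s(t)=\mathbb E[S],\qquad c_i(t)=\mathbb E[(S-t_i)^+],\qquad c(t)=\sum_{i=1}^rc_i(t).$$

Under any policy, the times $B_v$ for $v\in R_k$, sorted and shifted to begin at $0$, form a pattern $t$. It is independent of the service times of job $k$. Given $B$ and $R_k$, the mean of $C_k$ is therefore $c(t)$, and the mean of $T_k$ is at least $s(t)$.

We use Lemma 1 and Theorem 3 of [1], whose proofs are in [2]. For log-concave $X$ they give

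$$m_1\le km_k\ \text{ for all }k\ge1,\qquad m_1\le c(t)\le rm_r\ \text{ for all }t.\tag{3}$$

For log-convex $X$, all inequalities in (3) are reversed.

Let $\tau_k$ be the expected time for which exactly $k$ tasks of the job are in service. Then $s(t)=\sum_k\tau_k$ and $c(t)=\sum_kk\tau_k$. The following inequality refines the comparison of $c(t)$ with $m_1$.

**Theorem 1.** *If $X$ is log-concave, then every pattern satisfies*

$$\sum_{k=1}^r\frac{\tau_k}{m_k}\ge1.$$

*If $X$ is log-convex, the inequality is reversed.*

*Proof.* Let $G_j(x)=\prod_{i\le j}\bar F(x-t_i)$ and $t_{r+1}=\infty$, so that $\tau_j=\int_{t_j}^{t_{j+1}}G_j$. Put

$$I_j=\sum_{k<j}\frac{\tau_k}{m_k}+\frac1{m_j}\int_{t_j}^\infty G_j(x)\,dx.$$

Then $I_1=1$, and $I_r$ is the sum in the theorem.

Fix $j<r$. Let $\xi$ have density $\bar F^{\,j}/m_j$ on $[0,\infty)$, so that $\mathbb E[\bar F(\xi)]=m_{j+1}/m_j$. Where $\bar F(x)>0$, define

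$$g(x)=\prod_{i\le j}\frac{\bar F(x+t_{j+1}-t_i)}{\bar F(x)}.$$

Where $\bar F(x)=0$, we also have $G_j(t_{j+1}+x)=0$. Therefore

$$\begin{aligned}I_{j+1}-I_j&=\frac1{m_{j+1}}\int_0^\infty G_j(t_{j+1}+x)\bar F(x)\,dx-\frac1{m_j}\int_0^\infty G_j(t_{j+1}+x)\,dx\\&=\frac{m_j}{m_{j+1}}\operatorname{Cov}\big(g(\xi),\bar F(\xi)\big).\end{aligned}$$

If $X$ is log-concave, each factor of $g$ is non-increasing. So is $\bar F$, and the covariance is non-negative by Chebyshev's association inequality. If $X$ is log-convex, $g$ is non-decreasing and the covariance is non-positive. Summing over $j$ completes the proof. ∎

## IV. Capacity for Log-Concave and Log-Convex Service

### A. The Optimal Capacity

Call servers $1,\dots,r-1$ the *hub*. For $j=r,\dots,n$, let $H_j=\{1,\dots,r-1,j\}$. Put $\mu_r=1/m_r$, and $\mu_j=1/m_1$ for $j>r$. These rates sum to $\lambda_{\rm hub}$.

**Definition 4 (Random hub policy).** Each job is forked, independently, to $H_j$ with probability $\mu_j/\lambda_{\rm hub}$.

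The idea is that at high load the jobs sent to $H_r$ keep the hub backlogged. The redundant tasks of the other jobs then wait there until they are canceled.

**Theorem 2.** *If $X$ is log-concave, then*

$$\lambda^*(n,r)=\frac{n-r}{\mathbb E[X]}+\frac1{\mathbb E[X_{1:r}]},$$

*and the random hub policy has this capacity.*

*Proof.* *Upper bound.* For a vector $w$ with sorted entries $w_{(1)}\le\dots\le w_{(n)}$, let

$$\Phi(w)=\frac{w_{(n)}}{m_r}+\frac1{m_1}\sum_{j\le n-r}w_{(j)}.$$

This function is non-decreasing in every entry, and

$$\lambda_{\rm hub}\,w_{(1)}\le\Phi(w)\le\lambda_{\rm hub}\,w_{(n)}.\tag{4}$$

Consider job $k$ under any policy, and let $M=\max_vB_v$. In passing from $B$ to $W(k)$, the maximum grows by $(D_k-M)^+$ and the sum of the entries grows by $C_k$. By (P3),

$$\Phi(W(k))-\Phi(B)=\frac{(D_k-M)^+}{m_r}+\frac{C_k-r(D_k-M)^+}{m_1}.$$

The right side is an integral over the period in which the job is in service. After time $M$ all $r$ tasks are running, and the integrand is $1/m_r$. Before time $M$, when $j$ tasks are running, it is $j/m_1$. By (3), the integrand is always at least $1/m_j$ when $j$ tasks are running. Theorem 1 now gives

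$$\mathbb E\big[\Phi(W(k))-\Phi(B)\,\big|\,B,R_k\big]\ge1.\tag{5}$$

Since $B\ge W(k-1)$, summing (5) and using (4) gives $k\le\lambda_{\rm hub}\mathbb E[M_k]$. By Lemma 1, finite latency forces $\lambda\le\lambda_{\rm hub}$.

*Achievability.* Consider the saturated system under the random hub policy. Charge a job sent to $H_r$ the minimum of its $r$ service times. Charge a job sent to $H_j$, for $j>r$, its service time at server $j$. Let $Z_j(k)$ be the total charge of those among the first $k$ jobs that are sent to $H_j$. Each $Z_j$ is a random walk with mean step $1/\lambda_{\rm hub}$.

By (P2), a job sent to $H_r$ raises $\hat M$ by at most its charge. A server $j>r$ receives only jobs sent to $H_j$. So if job $k$ is sent to $H_j$, it ends by time $Z_j(k)$. Induction on $k$ gives

$$\hat M_k\le Z_r(k)+\max_{0\le l\le k}\ \max_{r\le j\le n}\big(Z_j(l)-Z_r(l)\big).$$

Each $Z_j-Z_r$ is a centered random walk with finite step variance. Doob's maximal inequality gives $\mathbb E[\hat M_k]\le k/\lambda_{\rm hub}+O(\sqrt k)$. Lemma 2, with $k\to\infty$, completes the proof. ∎

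Without replication the capacity is $n/m_1$. Since $m_r\le m_1$, replication costs at most the capacity of $r-1$ servers. Its benefit as $\lambda\to0$ is retained. Indeed, by (P2) the latency is at most that of an $M/G/1$ queue with service time $X_{1:r}$, which tends to $m_r$.

For example, let $X$ be $1$ plus an exponential of rate $0.5$, with $n=100$ and $r=10$. The group-based policy has capacity $8.33$ and the hub policy has $30.83$. Without replication the capacity is $33.33$.

### B. Symmetric Policies

The random hub policy is not symmetric. We can make it so by moving the hub.

**Definition 5 (Rotating hub policy with period $L$).** At the start of each block, relabel the servers by a new uniformly random permutation. Then, for $j=r,\dots,n$ in turn, fork $\lceil L\mu_j\rceil$ consecutive jobs to $H_j$.

This policy is transitive.

**Theorem 3.** *The capacity $\lambda_{\max}$ of any transitive policy satisfies*

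$$\lambda_{\rm grp}\le\lambda_{\max}\le\lambda_{\rm hub}\quad\text{if $X$ is log-concave},$$

$$\lambda_{\rm hub}\le\lambda_{\max}\le\lambda_{\rm grp}\quad\text{if $X$ is log-convex}.$$

*For every $X$, the capacity of the rotating hub policy tends to $\lambda_{\rm hub}$ as $L\to\infty$.*

When $r$ divides $n$, the group-based policy has capacity $\lambda_{\rm grp}$ [1], so both ends are then sharp.

*Proof.* *Upper bounds.* The log-concave bound follows from Theorem 2. For log-convex $X$, the reversed form of (3) gives $\mathbb E[C]\ge rm_r$, and Lemma 1 applies.

*Lower bounds.* Let $k=qK$. Then $\hat W_v(k)$ is a function of $q$ independent blocks of sets and service times. By (P2), a block raises each entry by at most the sum of the service times in that block. By (P1), later blocks do not increase the sup-norm distance between two vectors.

Resampling one block therefore changes $\hat W_v(k)$ by an amount whose second moment is bounded uniformly in $q$. The Efron–Stein inequality gives $\operatorname{Var}\hat W_v(k)=O(k)$. By transitivity all entries have the same mean, so

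$$\mathbb E[\hat M_k]\le\mathbb E\big[\min_v\hat W_v(k)\big]+O(\sqrt k).\tag{6}$$

In the saturated system $B=\hat W(k-1)$, and the entries of $\hat W(k)$ sum to the total cost of the first $k$ jobs. If $X$ is log-concave, (3) gives $n\,\mathbb E[\min_v\hat W_v(k)]\le krm_r$.

If $X$ is log-convex, both inequalities leading to (5) are reversed. Hence $\mathbb E[\Phi(\hat W(k))]\le k$, and (4) gives $\lambda_{\rm hub}\mathbb E[\min_v\hat W_v(k)]\le k$. In both cases, (6) and Lemma 2 give the lower bound.

*Rotating hub.* Run one block of the saturated system from the zero vector. Let $Z_j$ be the total charge of the jobs sent to $H_j$, with charges as in the proof of Theorem 2. After the jobs sent to $H_r$, entries $1,\dots,r$ all equal $Z_r$.

For $j>r$, every job sent to $H_j$ ends by time $Z_j$. If such a job has charge $x$, it moves entry $j$ from $w$ to at least $\min(w+x,Z_r)$. So entry $j$ finishes at or above $\min(Z_j,Z_r)$. Thus after the block all entries lie between $\min_jZ_j$ and $\max_jZ_j$.

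By (P1), $\mathbb E[\hat M_{qK}]\ge q\,\mathbb E[\min_jZ_j]$. Lemmas 1 and 2 now give

$$\frac{K}{\mathbb E[\max_jZ_j]}\le\lambda_{\max}\le\frac{K}{\mathbb E[\min_jZ_j]}.$$

As $L\to\infty$, we have $K/L\to\lambda_{\rm hub}$, and each $Z_j/L\to1$ in mean. ∎

The rotating hub treats the servers equally only in the long run. The next claim shows that treating them equally at every arrival can be expensive.

**Claim 1.** *Suppose $X\ge\Delta>0$. Suppose also that, given $B$, every server belongs to $R_k$ with probability $r/n$. Then the capacity is at most $2n\log(2r)/(r\Delta)$.*

*Proof.* Let $\theta=\log(2r)/\Delta$ and $\Psi(w)=\frac1n\sum_ve^{-\theta w_v}$. By (1),

$$\sum_{v\in R_k}e^{-\theta W_v(k)}\le re^{-\theta D_k}\le\frac12\sum_{v\in R_k}e^{-\theta B_v}.$$

So each job multiplies $\mathbb E[\Psi]$ by at most $1-r/(2n)$. By Jensen's inequality, $e^{-\theta\mathbb E[M_k]}\le\mathbb E[\Psi(W(k))]\le e^{-kr/(2n)}$. Now apply Lemma 1. ∎

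The claim covers every symmetric policy that draws its sets i.i.d. For a fixed shifted exponential with positive shift and $n\ge2r$, all such policies miss the optimum by a factor of order at least $r/\log r$.

## V. General Service Distribution

### A. Pools in Place of Timers

When $X$ is neither log-concave nor log-convex, it can be best to start the copies after positive, finite delays. The $(n,r,1)$ system has no timers, but its queues can supply the delays.

**Definition 6 (Pool policy).** Form $r$ disjoint pools of $n_1,\dots,n_r$ servers. Each job sends one task to each pool, where it joins a server with the least work left.

The same dynamics result if each pool keeps one common queue. That implementation needs no knowledge of the work left. In the terms of [1], it is fork-join across the pools with early cancellation inside each pool.

An overloaded many-server queue with abandonment imposes a nearly constant wait [18]. This suggests giving pool $i$ about $\lambda c_i(t)$ servers in order to produce the delay $t_i$. We need only a one-sided comparison with the timers, and it holds on every sample path.

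Fix a pattern $t$. Write $X_{k,i}$ for the service time of the task that job $k$ sends to pool $i$, and let $S_k=\min_i(t_i+X_{k,i})$. The $S_k$ are i.i.d.

**Lemma 3.** *Suppose the numbers $U_k\ge A_k$ satisfy*

$$\#\{j<k:\ U_j+S_j>U_k+t_i\}<n_i\quad\text{for all }k\text{ and }i.\tag{7}$$

*Then, under the pool policy, $D_k\le U_k+S_k$ for all $k$.*

*Proof.* Assume the conclusion for all $j<k$. Consider a server $v$ of pool $i$ with $B_v>U_k+t_i$. Since $B_v>A_k$, we have $B_v=D_j\le U_j+S_j$ for some $j<k$ that sent a task to $v$. Different servers of the pool give different jobs $j$, because a job sends only one task to the pool.

By (7), some server of pool $i$ therefore has $B_v\le U_k+t_i$. So does the server chosen by the policy. Hence $D_k\le\min_i(U_k+t_i+X_{k,i})=U_k+S_k$. ∎

**Theorem 4.** *There are constants $\kappa$ and $N_0$, depending only on $r$ and $\bar F$, with the following property. Let $t$ be any pattern and let $N\ge\max(\lambda,N_0)$. If*

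$$n_i\ge\lambda c_i(t)+\kappa\sqrt{N\log N}\quad\text{for }i=1,\dots,r,$$

*then the pool policy has $\mathbb E[T_k]\le s(t)+\kappa/\sqrt N$ for every $k$.*

*Proof.* We construct times $U_k$ that satisfy (7) and stay close to $A_k$. They are used only in the analysis. Put

$$h=\frac1{\lambda+2\sqrt N},\qquad h'=\frac1{\lambda+\sqrt N},\qquad\beta=h'-h,\qquad\ell=\lceil N^2/h\rceil.$$

Then $\beta\ge N^{-3/2}/6$ and $\ell\le4N^3$.

*Step 1: a rare event.* Extend the i.i.d. sequence $S_k$ to $k\le0$, and let

$$Q_{k,i}=\sum_{d=1}^{\ell}\mathbf 1\{S_{k-d}-t_i>dh\}.$$

This is a sum of independent indicators. Since $c_i(t)\le m_1$, its mean is at most $c_i(t)/h\le\lambda c_i(t)+2m_1\sqrt N$, and its variance is at most $3m_1N$.

Let $J_k$ be the indicator that $Q_{k,i}\ge n_i$ for some $i$. Choose $\kappa$ large and then $N_0$ large. Bernstein's inequality gives $\mathbb E[J_k]\le N^{-9}$, uniformly in $t$.

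*Step 2: the times $U_k$.* Let $Y_k=(S_k-N^2)^+$. Set $U_1=A_1$ and

$$U_k=\max\big(A_k,\ U_{k-1}+h+Y_{k-1}+N^2J_k\big).$$

For $j<k$ we have $U_k-U_j\ge(k-j)h+Y_j+N^2J_k$.

If $J_k=1$ or $k-j>\ell$, this is at least $Y_j+N^2\ge S_j$, so $j$ is not counted in (7). If $J_k=0$, every $j$ counted in (7) is therefore also counted in $Q_{k,i}$, which is less than $n_i$. Thus (7) holds, and Lemma 3 gives

$$T_k\le S_k+(U_k-A_k).\tag{8}$$

*Step 3: the extra delay.* By Lindley's recursion, $U_k-A_k$ is the maximum over $1\le j\le k$ of

$$\sum_{l=j+1}^k\Big[\big(h'-(A_l-A_{l-1})\big)+\big(Y_{l-1}-\tfrac\beta2\big)+\big(N^2J_l-\tfrac\beta2\big)\Big].$$

We bound the maxima of the three sums separately.

The first maximum is a waiting time in an initially empty $M/D/1$ queue. By the Pollaczek–Khinchine formula, its mean is at most

$$\frac{\lambda h'^2}{2(1-\lambda h')}\le\frac1{2\sqrt N}.$$

For the second, $S_k\le X_{k,1}$ gives $\mathbb E[Y_k]\le\mathbb E[X^3]/N^4$ and $\mathbb E[Y_k^2]\le\mathbb E[X^3]/N^2$. For large $N$ the terms have mean at most $-\beta/4$. By (2), the expected maximum is at most $12\,\mathbb E[X^3]/\sqrt N$.

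For the third, $J_l$ depends only on $S_{l-\ell},\dots,S_{l-1}$. The terms within each residue class of $l$ modulo $\ell$ are therefore i.i.d. They have variance at most $N^{-5}$ and, for large $N$, mean at most $-\beta/4$. Applying (2) to each class bounds the expected maximum by $2\ell N^{-5}/\beta\le48/\sqrt N$.

Take $\kappa\ge49+12\,\mathbb E[X^3]$. The theorem then follows from (8). ∎

### B. Optimal Capacity and Latency

Let $c^*=\inf_tc(t)$, which is at least $m_r>0$. For $b>c^*$, define

$$T^*(b)=\inf\Big\{\sum_ap_a\,s(t^a):\ \sum_ap_a\,c(t^a)\le b\Big\},$$

where the infimum is over finite mixtures of patterns $t^a$ with probabilities $p_a$. This is the least mean latency of one job that has $r$ idle servers, exact timers and a mean cost budget $b$. The function $T^*$ is finite, convex and non-increasing. In particular, it is locally Lipschitz on $(c^*,\infty)$.

**Theorem 5.** *Fix $r$ and $\bar F$, and let $n\to\infty$. Then*

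$$\frac n{c^*}-O\big(\sqrt{n\log n}\big)\le\lambda^*(n,r)\le\frac n{c^*}.$$

*If $\lambda=n/b$ for a fixed $b>c^*$, then*

$$T^*(b)\le\inf_{\text{policies}}\mathbb E[T]\le T^*(b)+O\Big(\sqrt{\tfrac{\log n}{n}}\Big).$$

*The bounds without an error term hold for every $n\ge r$.*

*Proof.* *Converse bounds.* Every policy has $\mathbb E[C]\ge c^*$, so Lemma 1 gives $\lambda^*\le n/c^*$.

Let $-\gamma\le0$ be the slope of a supporting line of $T^*$ at $b$. Since $s(t)\ge T^*(b')$ for all $b'>c(t)$, every pattern satisfies

$$s(t)+\gamma c(t)\ge T^*(b)+\gamma b.$$

Hence $\mathbb E[T]+\gamma\mathbb E[C]\ge T^*(b)+\gamma b$ under every policy. If $\mathbb E[T]$ is finite, then $\mathbb E[C]\le b$ by Lemma 1. So $\mathbb E[T]\ge T^*(b)$.

*Achieving the capacity.* Let $N=n/c^*$ and $\sigma=r(\kappa\sqrt{N\log N}+1)$. Choose a pattern with $c(t)\le c^*+1/n$. At rate $\lambda=(n-\sigma)/c(t)\le N$, the pools required by Theorem 4 fit into $n$ servers, and the latency is finite.

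*Achieving the latency.* Let $\delta=3\sigma/\lambda=O(\sqrt{\log n/n})$. Choose a mixture with cost at most $b-\delta$ and latency at most $T^*(b-\delta)+\delta$. By Carathéodory's theorem, three patterns suffice.

Assign each job independently to stream $a$ with probability $p_a$. The streams are Poisson. Give each stream its own $r$ pools, sized by Theorem 4 for the pattern $t^a$ and the rate $p_a\lambda$, with the same $N$. This uses at most $\lambda(b-\delta)+3\sigma=n$ servers.

For $\varepsilon>0$, the probability that more than $(p_a+\varepsilon)k$ of the first $k$ jobs join stream $a$ is exponentially small in $k$. By (P2), no latency among these jobs exceeds the sum of all their service times, so this event contributes nothing in the limit. Applying Theorem 4 to the first $\lfloor(p_a+\varepsilon)k\rfloor$ jobs of each stream and letting $\varepsilon\to0$ gives

$$\mathbb E[T]\le\sum_ap_as(t^a)+\frac{\kappa}{\sqrt N}\le T^*(b)+O(\delta).\qquad∎$$

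For example, let $r=2$, and let $X$ equal $1$ with probability $0.9$ and $20$ otherwise. The capacity is about $0.345n$ without replication and $0.420n$ with fixed pairs. The pattern $(0,1)$ has $c_1=1.28$ and $c_2=0.28$. So two pools holding about $82\%$ and $18\%$ of the servers support a rate of $n/1.56-o(n)\approx0.641n$.

For log-concave service, Theorem 1 makes the optimal latency explicit.

**Corollary 1.** *If $X$ is log-concave, then $c^*=m_1$, and for $b>m_1$,*

$$T^*(b)=\min\Big\{\sum_{k=1}^rp_km_k:\ \sum_{k=1}^rp_k\,km_k\le b\Big\},$$

*where $p$ ranges over the probability vectors on $\{1,\dots,r\}$.*

*Proof.* Given a pattern $t$, let $I=\sum_k\tau_k/m_k$ and $p_k=\tau_k/(Im_k)$. By Theorem 1, $I\ge1$. Hence

$$\sum_kp_km_k=\frac{s(t)}I\le s(t),\qquad\sum_kp_k\,km_k=\frac{c(t)}I\le c(t).$$

Applying this to each pattern of a mixture shows that $T^*(b)$ is at least the stated minimum.

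Conversely, take $t_1=\dots=t_k=0$ and let the other entries tend to infinity. Then $(s(t),c(t))\to(m_k,km_k)$. Continuity of $T^*$ gives the reverse inequality. The case $k=1$, together with (3), gives $c^*=m_1$. ∎

For the shifted exponential, the minimum mixes at most two consecutive values of $k$, in agreement with [15]. This structure does not extend to all log-concave distributions.

Let $X$ be the minimum of a unit exponential and a constant $a>0$. Then $1/m_k=k/(1-e^{-ka})$ is strictly convex in $k$. Write an intermediate value as $k=(1-u)+ur$ with $0<u<1$. The times $\tau_1=(1-u)m_k$ and $\tau_r=um_k$ have $I>1$. The rescaling in the proof then gives a mixture of $1$ and $r$ with lower latency and lower cost than $k$. For this distribution, the optimal mixture runs either one copy or all $r$.

## VI. Concluding Remarks

The choice of servers can remove most of the capacity penalty of replication. For log-concave service, the unavoidable loss is exactly $r/m_1-1/m_r$, independent of $n$. For general service with a finite third moment and fixed $r$, unequal pools attain the best trade-off of timed replication as $n\to\infty$.

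Several questions remain. We do not know whether the gap $n/c^*-\lambda^*(n,r)$ is bounded in $n$ for every distribution. We have not determined the exact optimal capacity for log-convex service when $r$ does not divide $n$. Finally, the hub policies are designed for capacity, and we have not found the least latency near $\lambda_{\rm hub}$ at fixed $n$.
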